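# Extrapolated Counterfactual Regret Minimization for Perfect Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Nash equilibrium* (NE) of an imperfect-information two-player zero-sum game may play badly after a mistake. The *sequential equilibrium* (SE) addresses this defect. The *extensive-form perfect equilibrium* (EFPE) and the *quasi-perfect equilibrium* (QPE) refine it further. A recent theorem states that perturbed *counterfactual regret minimization* (CFR) reaches an SE, provided that its iterates converge. We remove this assumption, strengthen the conclusion to an EFPE or a QPE, and give rates. Our algorithm, *Extrapolated Perturbed CFR* (EPCFR), runs perturbed regret matching at several perturbation sizes and extrapolates the results to zero. In every finite two-player zero-sum game with perfect recall, its strategies and beliefs converge to a single SE that is an EFPE or, if preferred, a QPE. The error is $O(e^{-cT})$ after $T$ tree traversals. With one sampled play per iteration, the expected error is $O(T^{-1/2})$ at every game depth, and this order is optimal. The constants depend on the game, but the algorithm does not need to know them.

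## 1 Introduction

Counterfactual regret minimization (Zinkevich et al., 2007) is a standard way to solve imperfect-information zero-sum games. Its guarantee concerns the NE, which does not require good play at information sets that are never reached. Those information sets matter as soon as the opponent makes a mistake.

Refinements of the NE control play at these information sets. The SE (Kreps & Wilson, 1982) requires optimal play everywhere under consistent beliefs. The EFPE (Selten, 1975) and the QPE (van Damme, 1984) also account for mistakes that may happen later in the game. Each of them, with suitable beliefs, is an SE.

The paper *Counterfactual Regret Minimization for Sequential Equilibrium* (Anonymous) introduces SPCFR, which mixes regret matching with a decreasing local perturbation. Its main result, Theorem 2, assumes that the regret-matching iterates have a limit. It then states that the average strategy tends to an SE exactly when every cumulative counterfactual reach probability diverges. The assumption is not established, no rate of approach to the SE is given, and convergence to an EFPE is left open. Other iterative methods approach an EFPE asymptotically (Bernasconi et al., 2022; Ren et al., 2025). All these methods face the same trade-off: a large perturbation biases the result, while a small one makes the perturbed game slow to solve.

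This paper avoids the trade-off. With a suitable regularizer, the equilibrium of the perturbed game is a rational function of the perturbation size near zero. Finitely many perturbed games of *fixed* perturbation size therefore determine the exact limit. We show that the limit can be recovered stably, without knowing the degree of the function or how small the perturbation must be. This gives the following results.

- With tree traversals, strategies and beliefs converge linearly to an exact EFPE or QPE. No uniqueness, genericity or convergence assumption is needed.
- With sampled plays, they converge at the optimal rate $T^{-1/2}$, including at information sets that lie behind many mistakes.
- Exploitability and maximum information set regret decrease at the same rates.

## 2 Related Work

CFR has been improved by sampling (Lanctot et al., 2009) and by clipping negative regrets, as in CFR+ (Tammelin, 2014). Linear convergence to an NE is known for optimistic methods (Lee et al., 2021). A recent analysis of optimistic multiplicative weights extends it to the behavior at every information set (arXiv:2612.48891). Meng et al. (2023) prove last-iterate convergence of CFR+ in a fixed perturbed and regularized game. Our inner loop is a version of their dynamics, and its analysis uses their correction term.

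When the game is given explicitly, linear programming finds a QPE or an EFPE in polynomial time (Miltersen & Sørensen, 2010; Farina & Gatti, 2017; Farina et al., 2018). We do not improve that worst-case complexity. These works use the fact that one basis remains optimal for all small perturbations, an idea that goes back to Jeroslow (1973). Our Lemma 3 is a two-parameter version of it.

Among iterative methods, Farina et al. (2017) and Kroer et al. (2017) solve a game with a fixed perturbation. Konicki et al. (2026) study a CFR variant for perfect Bayesian equilibrium. The closest work to ours is Bernasconi et al. (2022), from which we take the idea of making the regularization a high power of the perturbation. Their linear rate holds inside each fixed regularized game, and their convergence to the EFPE is asymptotic. Ren et al. (2025) likewise give a rate for a fixed subproblem and asymptotic convergence to the EFPE. We know of no earlier linear rate to an exact EFPE or QPE for a regret-based or first-order method, and of no earlier $T^{-1/2}$ rate from sampled plays.

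Extrapolation to zero is classical (Richardson, 1911; Bulirsch & Stoer, 1964). Bach (2021) applies it to regularization. Liu et al. (2025) use it to remove the bias of penalized linear programs with a unique solution and a random right-hand side. We use the linearized rational fit of Levy (1959) with a stabilizing term, and a selection rule in the spirit of Lepski (1990).

## 3 Preliminaries

### 3.1 Extensive-Form Games

**Tree Structure.** Let $G$ be a finite two-player zero-sum game with perfect recall and $N\ge2$ nodes. Chance probabilities are positive, and $u_1=-u_2\in[-1,1]$ at the leaves. An information set $I$ has actions $A(I)$, so there are at most $N$ pairs $(I,a)$. The depth $d(I)$ is one plus the number of earlier moves by the owner of $I$, and $D=\max_I d(I)$. The set $\mathcal C(I,a)$ consists of the same player's information sets whose preceding own move is $(I,a)$.

**Strategies.** A profile $\sigma$ gives a distribution $\sigma(\cdot|I)$ at every $I$. Let $x(I)$ be the product of the owner's action probabilities before $I$, and let $x(I,a)=x(I)\sigma(a|I)$. The vector $x=(x_1,x_2)$ of all entries $x(I,a)$ is the *plan* of $\sigma$. Expected utility is affine in each player's plan.

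**Beliefs.** Let $P_\sigma(h)$ be the probability of reaching node $h$. A completely mixed profile has beliefs $\mu_\sigma(h|I)=P_\sigma(h)/\sum_{h'\in I}P_\sigma(h')$.

### 3.2 Equilibria of the Game

**Definition 1. (Sequential Equilibrium)** *A pair $(\sigma,\mu)$ is an SE if it is a limit of pairs $(\sigma^n,\mu_{\sigma^n})$ with $\sigma^n$ completely mixed, and no player can increase the conditional utility under $\mu$ at any of their information sets by changing their continuation strategy.*

For $0<\varepsilon\le1/(2N)$, let $X^\varepsilon$ be the set of plans satisfying
$$x(I,a)\ge\varphi\,x(I)+\psi_I\qquad\text{for all }(I,a).$$
We consider two perturbations.

- The **global** perturbation has $\varphi=\varepsilon$ and $\psi_I=0$.
- The **local** perturbation has $\varphi=0$ and $\psi_I=\varepsilon^{d(I)}$.

In both cases $x(I,a)\ge\varepsilon^{d(I)}$. For $0\le\lambda\le1$, the game $G(\varepsilon,\lambda)$ has plans $X^\varepsilon$ and utilities $u_i(x)-\frac\lambda2\|x_i\|^2$. Unmarked norms are Euclidean.

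**Definition 2. (Perfect Equilibria)** *An EFPE is a limit, along some sequence $\varepsilon\to0$, of NE profiles of $G(\varepsilon,0)$ with the global perturbation. A QPE is a limit $\sigma$ of completely mixed profiles $\sigma^n$ such that each $\sigma_i$ is an optimal continuation against each $\sigma^n_{-i}$ at every information set of player $i$.*

Miltersen & Sørensen (2010) prove that, with the local perturbation, every limit point as $\varepsilon\to0$ of NE profiles of $G(\varepsilon,0)$ is a QPE.

The *exploitability* of $\sigma$ is the sum of the two players' gains from best responding. Its *maximum information set regret* is the largest conditional gain under $\mu_\sigma$ from changing the continuation strategy at an information set.

### 3.3 Counterfactual Regret Minimization

For a pair $(I,a)$ of player $i$, define
$$g(x)(I,a)=\frac{\partial u_i(x)}{\partial x(I,a)}-\lambda x(I,a).$$
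Since $G$ is zero-sum, $g$ is affine, and its linear part is a skew-symmetric matrix minus $\lambda$ times the identity. Hence
$$\langle g(x)-g(x'),x-x'\rangle=-\lambda\|x-x'\|^2.\tag{1}$$
A plan $x^\circ\in X^\varepsilon$ is an NE of $G(\varepsilon,\lambda)$ exactly when $\langle g(x^\circ),x-x^\circ\rangle\le0$ for all $x\in X^\varepsilon$. An NE exists by the minimax theorem, and (1) makes it unique when $\lambda>0$. We denote its profile by $\sigma^{\varepsilon,\lambda}$.

We use two kinds of feedback.

- **Exact feedback.** One tree traversal computes $g(x)$.
- **Sampled feedback.** The game is played once with plan $x$ and ends at a leaf $z$. Player $i$ replaces $\partial u_i/\partial x(I,a)$ by $u_i(z)/x(I,a)$ if $(I,a)$ was their last move, and by zero otherwise. This is the usual unbiased outcome-sampling estimate. The players need not know the payoffs or the chance probabilities.

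## 4 Method

The method has two parts. The first solves one perturbed game by regret matching. The second removes the perturbation by extrapolation and contains our main result.

### 4.1 Perturbed Regret Matching

Given a regret-matching profile $\beta$, we construct $\sigma$ and its plan $x$ from the root downward:
$$\sigma(a|I)=(1-\delta(I))\beta(a|I)+\frac{\delta(I)}{|A(I)|},\qquad \delta(I)=|A(I)|\Big(\varphi+\frac{\psi_I}{x(I)}\Big).\tag{2}$$
This is the mixing rule of SPCFR with a different choice of $\delta$. Induction on depth shows that $\delta(I)\le1/2$ and that $\beta\mapsto x$ is a bijection onto $X^\varepsilon$.

Put $b(a|I)=\varphi+(1-|A(I)|\varphi)\beta(a|I)$. Writing $b(I)$, $\beta(I)$ and $v(I)$ for vectors indexed by $A(I)$, we define counterfactual values and regrets by
$$v(I,a)=g(x)(I,a)+\sum_{J\in\mathcal C(I,a)}\langle b(J),v(J)\rangle,\qquad r(I,a)=v(I,a)-\langle\beta(I),v(I)\rangle.\tag{3}$$
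The regret weights use the explicit constants
$$\gamma=\frac{\lambda\varepsilon^{2D}}{4N},\qquad L=10N^2\varepsilon^{-D},\qquad \Lambda=\frac{4NL^2}{\gamma^2}=\frac{6400N^7}{\lambda^2\varepsilon^{6D}}.$$

---

**Algorithm 1** Perturbed regret matching, $\mathrm{Solve}(\varepsilon,\lambda,n)$

1. Set $R^0(I,a)=1$. For every $t$, let $\beta^t(I)=R^t(I)/\|R^t(I)\|_1$, and obtain $\sigma^t$ from (2).
2. For $t=0,\dots,n-1$:
   - Obtain feedback at $\sigma^t$ and compute $r^t$ by (3).
   - Set $\eta_t=\frac{2N}{\gamma\Lambda}$ for exact feedback, or $\eta_t=\frac{2N}{\gamma(t+\Lambda)}$ for sampled feedback.
   - Set $R^{t+1}=[R^t+\eta_tr^t]_+$.
3. Return $\sigma^n$.

---

The extrapolation needs the following estimate, with explicit dependence on $\varepsilon$ and $\lambda$.

**Theorem 1.** *For either perturbation and $0<\lambda\le1$, Algorithm 1 satisfies*
$$\|\sigma^n-\sigma^{\varepsilon,\lambda}\|_\infty^2\le\Lambda e^{-n/\Lambda}\quad\text{(exact)},\qquad \mathbb E\|\sigma^n-\sigma^{\varepsilon,\lambda}\|_\infty^2\le\frac{\Lambda^2}{n+\Lambda}\quad\text{(sampled)}.$$

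Appendix A contains the proof.

### 4.2 Perturbation Extrapolation

When $\lambda$ is a sufficiently high power of $\varepsilon$, Lemma 3 below shows that
$$\sigma^{\varepsilon,\lambda}(a|I)=\ell(I,a)\,\varepsilon^{\omega(I,a)}(1+O(\varepsilon)),$$
with an integer *order* $\omega(I,a)$ and a positive *coefficient* $\ell(I,a)$. These numbers determine the limiting strategies and beliefs. A rough estimate identifies the orders. We recover the coefficients by rational extrapolation.

Fix a budget $T\ge2$. *Level* $k$ uses the perturbations and run length
$$\varepsilon_{k,j}=\frac{2^{-k}}{2N}\Big(1+\frac j{2k^2}\Big)\quad(0\le j\le2k^2),\qquad n_k=\Big\lfloor\frac T{6k^4}\Big\rfloor.$$
Let $\Lambda_k$ be the value of $\Lambda$ at $\varepsilon=\varepsilon_{k,0}$ and $\lambda=\varepsilon_{k,0}^k$. Set $\theta_k=e^{-n_k/(2\Lambda_k)}$ for exact feedback and $\theta_k=T^{-1/2}$ for sampled feedback.

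Given data $y_0,\dots,y_{2k^2}$, the *level-$k$ fit* minimizes
$$\sum_j\big(p(\varepsilon_{k,j})-y_jq(\varepsilon_{k,j})\big)^2+\theta_k^2\sum_jq(\varepsilon_{k,j})^2\tag{4}$$
over polynomials $p,q$ of degree at most $k^2$ with $q(0)=1$. This is a strictly convex least-squares problem. It returns the value $\ell_k=p(0)$ and the residual $\rho_k$, defined as the square root of the minimum.

---

**Algorithm 2** Extrapolated Perturbed Counterfactual Regret Minimization

1. Set $K=\lceil(\log_2T)^{1/3}\rceil$. For $1\le k\le K$ and $0\le j\le2k^2$, compute $\sigma_{k,j}=\mathrm{Solve}(\varepsilon_{k,j},\varepsilon_{k,j}^k,n_k)$.
2. Use $\tilde\varepsilon=\varepsilon_{K,0}$ and $\tilde\sigma=\sigma_{K,0}$ as the *pilot* run.
3. For each pair $(I,a)$:
   - Let $\hat\omega(I,a)$ be an integer nearest to $\ln\tilde\sigma(a|I)/\ln\tilde\varepsilon$. Put $\tilde\ell=\tilde\sigma(a|I)\,\tilde\varepsilon^{-\hat\omega(I,a)}$.
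   - For each $k\le K$, apply the level-$k$ fit to $y_j=\sigma_{k,j}(a|I)\,\varepsilon_{k,j}^{-\hat\omega(I,a)}$.
   - Accept level $k$ if $\rho_k\le T^{-1/4}$ and $|\ell_k-\tilde\ell|\le\tilde\ell\sqrt{\tilde\varepsilon}$.
   - Set $\hat\ell(I,a)=\ell_k$ for the smallest accepted $k$. If no level is accepted, set $\hat\ell(I,a)=\tilde\ell$.
4. Return $\hat\sigma_T(a|I)\propto\hat\ell(I,a)\,e^{-T\hat\omega(I,a)}$.

---

The runs use at most $\sum_kT/(2k^2)<T$ iterations in total. Each iteration costs $O(N)$ real arithmetic operations. The fits and the storage cost $N\operatorname{polylog}T$. Each player needs only $N$, $D$, their own information-set tree and their own feedback. Every $\hat\ell(I,a)$ is positive, so the output is completely mixed and has well-defined beliefs.

**Theorem 2.** *Fix any finite two-player zero-sum game with perfect recall and either perturbation. There is an SE $(\sigma^*,\mu^*)$ such that $\sigma^*$ is an EFPE for the global perturbation and a QPE for the local perturbation, with the following property. Define*
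$$\mathrm{Err}(\sigma)=\|\sigma-\sigma^*\|_\infty+\|\mu_\sigma-\mu^*\|_\infty.$$
*There are game-dependent constants $C,c>0$ such that, for every $T\ge2$, Algorithm 2 satisfies*
$$\mathrm{Err}(\hat\sigma_T)\le Ce^{-cT}\quad\text{with exact feedback},$$
$$\mathbb E\,\mathrm{Err}(\hat\sigma_T)\le \frac C{\sqrt T}\quad\text{with sampled feedback}.$$
*The same bounds hold for the exploitability and the maximum information set regret of $\hat\sigma_T$.*

Appendix B contains the proof. The pilot converges slowly, and its role is to identify the orders and reject unsuitable levels. The rate comes from a fixed level, whose conditioning does not deteriorate with $T$.

With exact feedback, one can also retain the worst-case $O(T^{-1/2})$ exploitability bound of CFR, whose constant depends only on the tree. Run ordinary CFR alongside EPCFR, and return its average whenever $\hat\sigma_T$ has exploitability above $T^{-1/2}$. By Theorem 2, this happens for only finitely many $T$.

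The guarantee also transfers to the strategies actually played.

**Corollary 1.** *Suppose $G$ is played repeatedly and each player observes their exact utility gradient after every round. There are learning rules, each using only that player's observations, whose self-play profile in round $t$ has $\mathrm{Err}\le Ce^{-ct}$. In this self-play, both players' cumulative regrets are bounded above by a constant.*

The proof is in Appendix C. It recovers feedback by linearity, as in the reduction of Cai et al. (2025).

## 5 Examples

Three small games show how Theorem 2 compares with other approaches.

**Averaging.** Player 1 either stops for payoff $0$ or continues. After continuing, player 2 chooses between payoffs $-1$ and $1$. Every NE stops. The cumulative counterfactual reach of player 2's node equals $T$ times the average probability of continuing. If it diverges, as the SPCFR theorem requires, then $T$ times the error of the average strategy also diverges. An average satisfying that condition cannot attain even the rate $O(1/T)$ in this game.

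**Solving an estimated game.** Player 1 chooses left or right. Left pays $\pm1$ by a fair coin. After right, player 2 chooses between another fair coin paying $\pm1$ and conceding $1$. Every EFPE and QPE plays right, since player 2 might concede by mistake. Now estimate each coin from $n$ samples. With probability tending to $1/2$, the first coin has the larger empirical mean, and then every NE of the estimated game plays left. An exact solver applied to the empirical game therefore does not converge to an EFPE or a QPE.

**Optimality under sampling.** In the game $G_p$, with $p\in[1/3,2/3]$, the players simultaneously choose one of two actions. If both choose the first, player 1 receives a Bernoulli($p$) payoff. If both choose the second, the payoff is $1$. Otherwise it is $0$.

**Theorem 3.** *For every algorithm that outputs a profile $\sigma_T$ after $T$ adaptively chosen sampled plays, there is a $p\in[1/3,2/3]$ such that*
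$$\limsup_{T\to\infty}\sqrt T\;\mathbb E\|\sigma_T-\sigma_p^*\|_\infty>0,$$
*where $\sigma_p^*$ is the unique NE of $G_p$.*

The proof in Appendix C is a standard two-point argument. Together with Theorem 2, it shows that the optimal order in $T$ for learning a perfect equilibrium and its beliefs is the same as for learning an NE.

## 6 Conclusion

Perturbed regret matching followed by rational extrapolation converges to an exact EFPE or QPE in every finite two-player zero-sum game with perfect recall. The convergence includes the beliefs. It is linear with tree traversals and has the optimal order with sampled plays.

These results concern EPCFR and do not decide whether unmodified SPCFR always converges. The constants in our proof can be exponentially large in the size of the game. The analysis assumes exact real arithmetic, and we report no experiments. Practical choices of weights and levels remain to be studied.

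## A Proof of Theorem 1

Put $m(I)=(1-\delta(I))x(I)$, so that $\varepsilon^D\le m(I)\le1$. Equation (2) becomes
$$x(I,a)=\varphi x(I)+\psi_I+m(I)\beta(a|I),\qquad m(I)=(1-|A(I)|\varphi)x(I)-|A(I)|\psi_I.\tag{5}$$
Primes mark quantities belonging to a second profile $\beta'$. Circles mark those belonging to the NE of $G(\varepsilon,\lambda)$. In the next two lemmas, $r$ denotes exact regrets. The identity in Lemma 1 is the CFR decomposition, adapted to (5).

**Lemma 1.** *For all $\beta,\beta'$,*
$$\langle g(x),x'-x\rangle=\sum_Im'(I)\langle r(I),\beta'(I)\rangle.\tag{6}$$
*Moreover, $\|x-x'\|_\infty\le\|\beta-\beta'\|_1$ and $\|r-r'\|\le L\|\beta-\beta'\|$. Exact regrets have entries of absolute value at most $4N$. Both exact and sampled regret vectors have norm at most $L/2$.*

*Proof.* Let $y=x'-x$. Subtracting the two instances of (5) gives
$$y(I,a)=b(a|I)y(I)+m'(I)\big(\beta'(a|I)-\beta(a|I)\big).\tag{7}$$
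Induction on depth proves the bound on $\|y\|_\infty$. We have $y(J)=y(I,a)$ for $J\in\mathcal C(I,a)$, and $y(J)=0$ when $d(J)=1$. Thus (3) and (7) give
$$\langle g(x),y\rangle=\sum_{I,a}v(I,a)y(I,a)-\sum_Jy(J)\langle b(J),v(J)\rangle=\sum_Im'(I)\langle v(I),\beta'(I)-\beta(I)\rangle,$$
which is (6).

Each leaf contributes to at most one entry of player $i$'s vector $g_i$. Hence $\|g_i\|_1\le2N$ and $\|g_i-g_i'\|_1\le2N\|\beta-\beta'\|_1$. The value $v(I,a)$ is a sum of distinct entries of $g_i$, each multiplied by a product of distinct entries of $b$. Therefore
$$|v(I,a)|\le2N,\qquad |v(I,a)-v'(I,a)|\le4N\|\beta-\beta'\|_1.$$
It follows that $|r(I,a)|\le4N$ and $|r(I,a)-r'(I,a)|\le10N\|\beta-\beta'\|_1$. There are at most $N$ coordinates, so $\|r-r'\|\le10N^2\|\beta-\beta'\|$.

A sampled $g_i$ has $\ell_1$ norm at most $\varepsilon^{-D}+N\le2N\varepsilon^{-D}$. Under either feedback, the regret vector therefore has norm at most $4N^{3/2}\varepsilon^{-D}\le L/2$. ∎

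Let $s=-r^\circ$. Apply (6) at the NE, changing $\beta^\circ$ at only one information set. The equilibrium inequality then shows that $s\ge0$. Define
$$\Delta=\|\beta-\beta^\circ\|,\qquad S=\sum_I\langle s(I),\beta(I)\rangle\ge0.$$

**Lemma 2.** *For every $\beta$, we have $\sum_Im^\circ(I)\langle r(I),\beta^\circ(I)\rangle\ge\gamma(\Delta^2+S)$.*

*Proof.* By (1) and two applications of (6), the left side equals
$$\langle g(x),x^\circ-x\rangle=\lambda\|x-x^\circ\|^2+\sum_Im(I)\langle s(I),\beta(I)\rangle.$$
The last sum is at least $\varepsilon^DS\ge\gamma S$.

For the first term, fix $I$ and put $w=m(I)\beta(I)-m^\circ(I)\beta^\circ(I)$. By (5),
$$w=(\mathrm{Id}-\varphi\mathbf 1\mathbf 1^\top)\big(x(I,\cdot)-x^\circ(I,\cdot)\big),$$
and this matrix has operator norm at most one. Also $m^\circ(I)(\beta(I)-\beta^\circ(I))=w-\langle\mathbf 1,w\rangle\beta(I)$. Hence
$$\varepsilon^D\|\beta(I)-\beta^\circ(I)\|\le2\sqrt N\,\|x(I,\cdot)-x^\circ(I,\cdot)\|.$$
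Squaring and summing gives $\lambda\|x-x^\circ\|^2\ge\gamma\Delta^2$. ∎

**One update.** At one information set, write $R'=[R+\eta r]_+$ and $w=R'-R$, where $r$ may now be sampled. Since $\langle R,r\rangle=0$, we have $\langle R',R\rangle\ge\|R\|^2$, and so
$$\|R\|^2\le\|R'\|^2\le\|R\|^2+\eta^2\|r\|^2.\tag{8}$$
In particular, $\|R^t(I)\|\ge1$ for all $t$. The identity $\langle R',R'-R-\eta r\rangle=0$ gives $\|R'\|^2-\|R\|^2=2\eta\langle w,r\rangle-\|w\|^2$. Following Meng et al. (2023), we add $2\eta\langle s,w\rangle$ and complete the square:
$$\|R'\|^2+2\eta\langle s,R'\rangle\le\|R\|^2+2\eta\langle s,R\rangle+\eta^2\|r+s\|^2.$$
Define $M_t(I)=\big(\|R^t(I)\|^2+2\eta_t\langle s(I),R^t(I)\rangle\big)^{1/2}\ge1$. Since $\eta_t$ is nonincreasing,
$$M_{t+1}(I)^2\le M_t(I)^2+\eta_t^2\|r^t(I)+s(I)\|^2.\tag{9}$$

**The potential.** Let
$$\Phi_t=\sum_Im^\circ(I)\Big(\|\beta^\circ(I)\|M_t(I)-\langle\beta^\circ(I),R^t(I)\rangle\Big).$$
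Using (9), $M_t(I)\ge1$ and $R^{t+1}\ge R^t+\eta_tr^t$, we obtain
$$\Phi_{t+1}\le\Phi_t-\eta_t\sum_Im^\circ(I)\langle r^t(I),\beta^\circ(I)\rangle+\frac{\eta_t^2}2\|r^t+s\|^2.\tag{10}$$
We have $\eta_0=\gamma/(2L^2)\le1/(8N)$. Thus $M_0(I)^2\le2|A(I)|$ and $\Phi_0\le2N$.

For probability vectors $p,q$ with at most $N$ entries,
$$\frac{\|p-q\|^2}{8N}\le\|p\|\|q\|-\langle p,q\rangle\le\frac{\|p-q\|^2}2.\tag{11}$$
The upper bound is the arithmetic-geometric mean inequality. For the lower bound, let $\bar p=p/\|p\|$ and $\bar q=q/\|q\|$. Then
$$p-q=\|p\|\big(\bar p-\bar q-\langle\mathbf 1,\bar p-\bar q\rangle q\big),$$
so $\|p-q\|\le2\sqrt N\|p\|\|\bar p-\bar q\|$. Multiply this by the same inequality with $p$ and $q$ exchanged, and use $\|p\|\|q\|\|\bar p-\bar q\|^2=2(\|p\|\|q\|-\langle p,q\rangle)$.

Now $R^t(I)=\|R^t(I)\|_1\beta^t(I)$, and
$$0\le M_t(I)-\|R^t(I)\|\le\eta_t\sqrt N\langle s(I),\beta^t(I)\rangle.$$
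Therefore (11) gives
$$\Phi_t\ge\frac{\varepsilon^D\Delta_t^2}{8N},\qquad\text{and}\qquad \Phi_t\le N(\Delta_t^2+S_t)\ \text{ if }\max_I\|R^t(I)\|^2\le4N.\tag{12}$$

**Exact feedback.** Here $\eta_t=\eta=\gamma/(2L^2)$ and $\|r^t+s\|\le L\Delta_t$. Lemma 2 and (10) give
$$\Phi_{t+1}\le\Phi_t-\frac{\eta\gamma}2(\Delta_t^2+S_t).$$
Hence $\sum_t\Delta_t^2\le4N/(\eta\gamma)$. Summing (9) gives
$$\|R^t(I)\|^2\le2N+\eta^2L^2\cdot\frac{4N}{\eta\gamma}=4N.$$
The upper bound in (12) therefore applies, and $\Phi_{t+1}\le(1-1/\Lambda)\Phi_t$. Thus $\Phi_n\le2Ne^{-n/\Lambda}$.

**Sampled feedback.** Here $\sum_t\eta_t^2\le8N^2/(\gamma^2\Lambda)=2N/L^2$. By (8), $\|R^t(I)\|^2\le3N$ on every sample path. The sampled regrets are conditionally unbiased, because (3) is linear in $g$. With $\tau=t+\Lambda$, Lemma 2, (10), (12) and $\|r^t+s\|\le L$ yield
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac2\tau\Big)\mathbb E\Phi_t+\frac{N\Lambda}{2\tau^2}.$$
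Since $(\tau-1)/\tau^2\le1/(\tau+1)$, induction gives $\mathbb E\Phi_n\le2N\Lambda/(n+\Lambda)$.

Finally, $\|\sigma^n-\sigma^\circ\|_\infty\le2\varepsilon^{-D}\|x^n-x^\circ\|_\infty\le2\sqrt N\varepsilon^{-D}\Delta_n$. By (12),
$$\|\sigma^n-\sigma^\circ\|_\infty^2\le32N^2\varepsilon^{-3D}\Phi_n\le\frac{\Lambda}{2N}\Phi_n.$$
Both bounds follow. ∎

## B Proof of Theorem 2

Unless stated otherwise, constants in this appendix depend only on the game and the choice of perturbation.

### B.1 The Equilibrium Path

Define the nested regions $\Omega_k=\{(\varepsilon,\lambda):0<\varepsilon\le2^{-k}/N,\ 0<\lambda\le\varepsilon^k\}$.

**Lemma 3.** *There are an integer $k_0$, orders $\omega(I,a)\in\{0,\dots,D\}$ and coefficients $\ell(I,a)>0$ such that, uniformly on $\Omega_{k_0}$,*
$$\sigma^{\varepsilon,\lambda}(a|I)=\ell(I,a)\varepsilon^{\omega(I,a)}(1+O(\varepsilon)).\tag{13}$$
*Moreover, for each $(I,a)$ there are polynomials $p,q$ of degree at most $k_0^2$, with $q(0)=1$ and $p(0)=\ell(I,a)$, such that*
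$$p(\varepsilon)=q(\varepsilon)\,\varepsilon^{-\omega(I,a)}\sigma^{\varepsilon,\varepsilon^{k_0}}(a|I)\qquad\text{for }0<\varepsilon\le2^{-k_0}/N.$$

*Proof.* Write $X^\varepsilon=\{x:Ex=e,\ Bx\ge f\}$. The equalities are the flow constraints on plans, and their rows are linearly independent. The entries of $B$ and $f$ are polynomials in $\varepsilon$. For a set $J$ of inequality rows, consider the square linear system in $(x,\nu,y)$
$$-g(x)=E^\top\nu+B_J^\top y,\qquad Ex=e,\qquad B_Jx=f_J.\tag{14}$$
Call $J$ *valid* at $(\varepsilon,\lambda)$ if this system is nonsingular and its solution satisfies $y\ge0$ and $Bx\ge f$. By the optimality conditions on a polytope, a valid $J$ gives the NE.

Some $J$ is valid whenever $\lambda>0$. To see this, choose multipliers for the NE whose inequality part has minimal support $J$. The rows of $E$ and $B_J$ are independent, since a dependence would let us remove an element of the support while keeping $y\ge0$. In the homogeneous version of (14), taking the inner product with $x$ gives $\lambda\|x\|^2=0$. Independence then gives $\nu=0$ and $y=0$. Hence the system is nonsingular.

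By Cramer's rule, the validity of every $J$ is determined by the signs of finitely many polynomials in $(\varepsilon,\lambda)$. Any nonzero polynomial can be written as
$$c\,\lambda^i\varepsilon^j\big(1+\varepsilon P_1(\varepsilon)+\lambda\varepsilon^{-j}P_2(\varepsilon,\lambda)\big),\qquad c\ne0.\tag{15}$$
Here $i$ is its lowest power of $\lambda$, $j$ is the lowest power of $\varepsilon$ in the coefficient of $\lambda^i$, and $P_1,P_2$ are polynomials. On $\Omega_k$ with $k>j$, the parenthesis is $1+O(\varepsilon)$ uniformly. For large $k$, all the relevant signs are therefore constant on $\Omega_k$, and one $J$ is valid throughout that region.

On this region, $\sigma^{\varepsilon,\lambda}(a|I)=x(I,a)/x(I)$ is a ratio $P/Q$ of two fixed nonzero polynomials. Apply (15) to both, increasing $k$ if necessary. The ratio is $\ell\lambda^\alpha\varepsilon^\omega(1+O(\varepsilon))$ for some integers $\alpha,\omega$ and some $\ell\ne0$. It also lies in $[\varepsilon^D,1]$. Letting $\lambda\to0$ at a fixed small $\varepsilon$ shows that $\alpha=0$. Letting $\varepsilon\to0$ shows that $0\le\omega\le D$ and $\ell>0$. This proves (13).

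The numerator and denominator of $P(\varepsilon,\varepsilon^k)/(\varepsilon^\omega Q(\varepsilon,\varepsilon^k))$ have degree $O(k)$, which is at most $k^2$ for large $k$. The ratio tends to $\ell$ as $\varepsilon\to0$. In lowest terms its denominator is therefore nonzero at zero, and we normalize that value to one. Choose $k_0$ large enough for all pairs $(I,a)$. ∎

Define $\sigma^*(a|I)=\ell(I,a)$ if $\omega(I,a)=0$, and $\sigma^*(a|I)=0$ otherwise. For a node $h$, let $\omega_h$ be the sum of the orders on its path. Let $\ell_h$ be the product of the coefficients and chance probabilities on that path. Let $\mu^*(\cdot|I)$ be proportional to $\ell_h$ on the nodes of $I$ with the smallest $\omega_h$, and zero elsewhere.

**Lemma 4.** *The pair $(\sigma^*,\mu^*)$ is an SE. The profile $\sigma^*$ is an EFPE for the global perturbation and a QPE for the local perturbation.*

*Proof.* For each small $\varepsilon$, take a limit point $\sigma^\varepsilon$ of $\sigma^{\varepsilon,\lambda}$ as $\lambda\to0$. It is an NE of $G(\varepsilon,0)$ and satisfies (13). Hence $\sigma^\varepsilon\to\sigma^*$. Definition 2 and the theorem of Miltersen and Sørensen give the second assertion.

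Also $P_{\sigma^\varepsilon}(h)=\ell_h\varepsilon^{\omega_h}(1+O(\varepsilon))$, so $\mu_{\sigma^\varepsilon}\to\mu^*$. This is consistency.

For sequential rationality, fix an information set $I$ of player $i$ and a strategy $\sigma_i'$. At $I$ and every later information set $J$ of that player, replace $\sigma^\varepsilon(a|J)$ by $\varepsilon+(1-|A(J)|\varepsilon)\sigma_i'(a|J)$. This deviation is feasible under either perturbation. By perfect recall, its gain equals the positive probability of reaching $I$ times its conditional gain at $I$. The conditional gain is therefore nonpositive. Now let $\varepsilon\to0$. ∎

### B.2 Stability of the Fit

Fix a level $k$, and write $\varepsilon_j=\varepsilon_{k,j}$. An *exact fit* of a vector $y^\circ$ is a pair $p^\circ,q^\circ$ of polynomials of degree at most $k^2$ with $q^\circ(0)=1$ and $p^\circ(\varepsilon_j)=y_j^\circ q^\circ(\varepsilon_j)$ for all $j$.

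**Lemma 5.** *There is a constant $C$, depending only on the nodes $\varepsilon_j$ and on $y^\circ$, such that the following holds whenever $\|y-y^\circ\|_\infty\le Z\theta_k$.*

1. *If $y^\circ$ has an exact fit $(p^\circ,q^\circ)$, fixed in advance, then $\rho_k\le C\theta_k(1+Z)$ and $|\ell_k-p^\circ(0)|\le C\theta_k(1+Z)^2$.*
2. *If $y^\circ$ has no exact fit, then $\rho_k\ge1/(C(1+Z))$.*

*Proof.* Let $(p,q)$ minimize (4), and put $e_j=p(\varepsilon_j)-y_j^\circ q(\varepsilon_j)$. Each of the two terms in (4) is at most $\rho_k^2$. Hence
$$\|e\|\le\rho_k+Z\theta_k\cdot\frac{\rho_k}{\theta_k}=(1+Z)\rho_k.\tag{16}$$
As $(p,q)$ ranges over all admissible pairs, $e$ ranges over a fixed affine subspace. In case 2, this subspace misses the origin and so has positive distance from it. Together with (16), this proves case 2.

In case 1, evaluating (4) at $(p^\circ,q^\circ)$ gives the bound on $\rho_k$. The polynomial $H=pq^\circ-p^\circ q$ has degree at most $2k^2$ and satisfies
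$$H(\varepsilon_j)=q^\circ(\varepsilon_j)e_j,\qquad H(0)=\ell_k-p^\circ(0).$$
Lagrange interpolation at the $2k^2+1$ distinct nodes gives $|H(0)|\le C\|e\|$. Now apply (16). ∎

The lemma does not require $k^2$ to be the true degree of the rational function.

### B.3 Selection of the Level

Since $\mathrm{Err}\le2$, it suffices to consider large $T$. In particular, assume $K\ge k_0$.

**The pilot.** Let $\mathcal E$ be the event
$$\|\tilde\sigma-\sigma^{\tilde\varepsilon,\tilde\varepsilon^K}\|_\infty\le\tilde\varepsilon^{D+1}.$$
We have $\log(1/\tilde\varepsilon)=O(K)$, $\log\Lambda_K=O(K^2)=o(\log T)$ and $n_K=T^{1-o(1)}$. By Theorem 1, $\mathcal E$ holds for all large $T$ with exact feedback. With sampled feedback, Markov's inequality gives $\Pr(\mathcal E^c)\le T^{-1+o(1)}$.

Work on $\mathcal E$, fix $(I,a)$, and omit it from the notation. By (13), $\tilde\sigma=\ell\tilde\varepsilon^\omega(1+O(\tilde\varepsilon))$. Since $\tilde\varepsilon\to0$, for large $T$ we have
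$$\hat\omega=\omega,\qquad|\tilde\ell-\ell|\le C\tilde\varepsilon,\qquad|\hat\ell-\ell|\le C\sqrt{\tilde\varepsilon}.\tag{17}$$
The last inequality follows from the acceptance test and holds whichever level is selected, or if none is.

**The fixed levels.** For $k\le k_0$, the noiseless data are
$$y_j^\circ=\varepsilon_{k,j}^{-\omega}\,\sigma^{\varepsilon_{k,j},\varepsilon_{k,j}^k}(a|I).$$
They do not depend on $T$. Define
$$Z=\max_{k\le k_0,\,j}\frac{\|\sigma_{k,j}-\sigma^{\varepsilon_{k,j},\varepsilon_{k,j}^k}\|_\infty}{\theta_k\varepsilon_{k,j}^D},\qquad\theta=\max_{k\le k_0}\theta_k,\qquad W=\theta(1+Z)^2.$$
On $\mathcal E$, Lemma 5 applies with this $Z$ at every level $k\le k_0$. Only finitely many fixed games occur in $Z$. Theorem 1 therefore gives $Z\le C$ with exact feedback and $\mathbb EZ^2\le C$ with sampled feedback. With $c=1/(12k_0^4\Lambda_{k_0})$, it follows that
$$W\le Ce^{-cT}\quad\text{(exact)},\qquad\mathbb EW\le CT^{-1/2}\quad\text{(sampled)}.\tag{18}$$

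We claim that, on $\mathcal E$ and for large $T$,
$$|\hat\ell-\ell|\le CW.\tag{19}$$
Let $c_0>0$ be a small constant, chosen below. If $W\ge c_0\sqrt{\tilde\varepsilon}$, the claim follows from (17).

Suppose instead that $W<c_0\sqrt{\tilde\varepsilon}$. Then $1+Z=o(T^{1/4})$ uniformly. With exact feedback this holds because $Z$ is bounded. With sampled feedback it holds because $(1+Z)^2<c_0\sqrt{T\tilde\varepsilon}$. In both cases $\theta\le T^{-1/2}$ for large $T$. Each level $k\le k_0$ now falls into one of three cases.

- **Its noiseless data have no exact fit.** Then $\rho_k\ge1/(C(1+Z))>T^{-1/4}$, so the level is rejected.
- **Its exact fit has $p^\circ(0)\ne\ell$.** Then $|\ell_k-\tilde\ell|\ge|p^\circ(0)-\ell|-CW-C\tilde\varepsilon$. This stays bounded away from zero while the tolerance tends to zero, so the level is rejected.
- **Its exact fit has $p^\circ(0)=\ell$.** Then $\rho_k\le C\theta(1+Z)\le T^{-1/4}$ and $|\ell_k-\ell|\le CW$. Choose $c_0$ so that $Cc_0\le\ell/2$, with $C$ the constant from Lemma 5. For large $T$, we get $|\ell_k-\tilde\ell|\le\frac\ell2\sqrt{\tilde\varepsilon}+C\tilde\varepsilon\le\tilde\ell\sqrt{\tilde\varepsilon}$, so the level is accepted.

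By Lemma 3, level $k_0$ belongs to the third case. The smallest accepted level is therefore at most $k_0$ and also belongs to the third case. This proves (19).

**Strategies and beliefs.** Put $\chi=e^{-T}+\max_{I,a}|\hat\ell(I,a)-\ell(I,a)|$. By (17), $\chi\to0$ uniformly on $\mathcal E$. At each information set, the coefficients of order zero sum to one. The normalizing sum in the last step of Algorithm 2 is thus $1+O(\chi)$, and
$$\hat\sigma_T(a|I)=\ell(I,a)e^{-T\omega(I,a)}(1+O(\chi)),\qquad P_{\hat\sigma_T}(h)=\ell_he^{-T\omega_h}(1+O(\chi)).\tag{20}$$
Within an information set, nodes of nonminimal order have relative weight $O(e^{-T})$. Bayes' rule and (19) now give
$$\mathrm{Err}(\hat\sigma_T)\le C(W+e^{-T})\qquad\text{on }\mathcal E.$$
Both rates follow from (18) and the bound on $\Pr(\mathcal E^c)$.

Exploitability and maximum information set regret are each a maximum of finitely many polynomials in $(\sigma,\mu)$, because pure deviations suffice. They are therefore Lipschitz. Both vanish at $(\sigma^*,\mu^*)$ by Lemma 4, so both are at most $C\,\mathrm{Err}(\hat\sigma_T)$. ∎

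## C Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Epoch $j=1,2,\dots$ has $T+1$ rounds, where $T=2^j$. Let $\bar x$ be the plan output by the previous epoch, or the plan of the uniform profile in the first epoch. The players first play $\bar x$. They then simulate Algorithm 2 with budget $T$. When it requests feedback at $x$, they play
$$(1-\kappa)\bar x+\kappa x,\qquad\kappa=e^{-DT}.$$
Each player's utility gradient is affine in the opponent's plan. The gradient at $x$ can therefore be recovered from this observation and the first observation of the epoch. The schedule of runs is fixed in advance, so no communication is needed. In unused rounds the players play $\bar x$.

Every plan in $X^\varepsilon$ has entries at least $\varepsilon^D$. By (13), the orders along one player's sequence of moves therefore sum to at most $D$. For large $j$, equation (20) with budget $T/2$ gives $\bar x(I,a)\ge c'e^{-DT/2}$ for a constant $c'>0$. Every played plan thus equals $\bar x$ up to coordinatewise factors $1+O(e^{-T/2})$. The same holds for its action probabilities and beliefs.

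Theorem 2 now bounds $\mathrm{Err}$ throughout the epoch by $Ce^{-cT/2}$. Every round $t$ of the epoch satisfies $t\le3T$, which proves the first claim after changing $c$. A player's cumulative regret is at most the sum of the exploitabilities of the played profiles, and that sum is finite. ∎

*Proof of Theorem 3.* In the unique NE of $G_p$, player 1 takes the first action with probability $a(p)=1/(1+p)$. On $[1/3,2/3]$ we have $|a'(p)|>1/3$. Put $h=1/(3\sqrt T)$. Let $f_T(p)$ be the probability in $G_p$ that the algorithm misses $a(p)$ by at least $h/6$.

Let $p\in[1/3,2/3-h]$. One play contributes at most $9h^2/2$ to the Kullback–Leibler divergence between the observations in $G_p$ and $G_{p+h}$. By the chain rule, the total divergence is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. The two success events are disjoint, so
$$f_T(p)+f_T(p+h)\ge\frac12.$$
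Integration gives $\int_{1/3}^{2/3}f_T(p)\,dp\ge(1/3-h)/4$, which tends to $1/12$.

If the theorem failed, Markov's inequality would give $f_T(p)\to0$ for every $p$. The integral would then tend to zero by dominated convergence, a contradiction. ∎
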